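\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Verification Proof for Repeated Bidding with Dynamic Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A buyer with discounted payoff faces a Poisson stream of second price auctions with iid competition, and his value is a bounded function of the time since his last win. Heymann, Gilotte and Chan-Renous showed that a bisection, started from an interval containing the optimal payoff, finds this payoff with error $O(2^{-n})$. We prove their theorem from the definition of the payoff, with one accounting identity, and without their assumptions that the value is monotone and the distribution of the competition continuous.
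\end{abstract}

\maketitle

\section{Introduction}

\subsection{Repeated auctions with dynamic value: a shooting problem}
This note concerns a buyer whose value for an item depends on the \emph{age} of his latest purchase. Each win resets the age, so a bid affects what later items will be worth. Heymann, Gilotte and Chan-Renous~\cite{HGC} solve this planning problem by shooting. They guess the optimal payoff, integrate a differential equation from the guess, and correct the guess according to the direction in which the solution diverges. Their main result, Theorem~2 of~\cite{HGC}, is that this bisection converges to the optimal payoff. Our purpose is to give a simpler proof.

\subsection{Display advertising auctions}
The model describes an advertiser whose banners lose their effect when one user sees them in quick succession. This coupling between auctions is discussed in~\cite{BGH}, and a simulator for richer dynamics is given in~\cite{PPHL}. Heymann and Sakhi~\cite{HS} use the bisection inside learning algorithms. They take its analysis from~\cite{HGC}, which contains the only earlier proof we know of.

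\subsection{Related control problems}
Differential equations for accepting offers that arrive at random times go back to Karlin~\cite{Karlin} and Elfving~\cite{Elfving}. Bisection on the value of a reset state was used in discrete time by Mintz, Shen and Aswani~\cite{MSA}; see also~\cite{Lee}.

Our tool is the classical verification argument for controlled jump processes~\cite{Bremaud,Davis}. The idea that a one-sided bound on a solution of the Bellman equation gives a one-sided comparison with the value is familiar from positive and negative dynamic programming~\cite{Blackwell,Strauch}. We claim neither idea as new, and we prove the instance we need.

\subsection{Contribution}
The proof in~\cite{HGC} has two stages. The first derives a differential equation for each policy, constructs an optimal policy by policy improvement and contraction, and concludes that the Bellman value is one of the trial solutions (Lemmas~1--3 there). The second differentiates the trial solutions with respect to the guess, solves the linearized equation, and bounds the result to show that all other solutions move away from the Bellman value (Lemmas~5--7 and Corollary~1 there). An ODE comparison could shorten the second stage, but it would still rest on the first.

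We dispense with both stages by applying verification to \emph{every guess, including the wrong ones}. A trial solution that is bounded below shows that no policy earns more than the guess. A trial solution that is bounded above supplies a policy that earns at least the guess. Each bisection step is therefore justified by the single solution computed at that step. We never compare two solutions in this argument, and we need not know that the Bellman value satisfies an equation or that an optimal policy exists.

This gives Theorem~\ref{th:algo}, for any bounded Borel value function and any distribution of nonnegative competing bids. Two complements follow. Corollary~\ref{cor:bellman} recovers the characterization of the Bellman value and of the optimal bid in~\cite{HGC}. Corollary~\ref{cor:finite} bounds the error when the equation is integrated over a finite horizon only. We do not revisit the results of~\cite{HGC} on monotone bids and shading. All proofs are in the appendix.

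\section{Model and bidding problem}\label{sec:model}

We recall the model of~\cite{HGC}, and close the section with the one formula on Poisson arrivals that we use.

Fix $\mu,\gamma>0$. Auctions occur at the times $T_1<T_2<\cdots$ of a Poisson process of intensity $\mu$. The prices to beat $C_i\geq0$ are iid with CDF $q$, and independent of the arrivals. At age $\tau$ an item is worth $k(\tau)$, where $k$ is Borel and $|k|\leq K$. The theorem of~\cite{HGC} also assumes that $k$ is non-decreasing and $q$ is continuous; we assume neither unless stated.

A policy is a Borel function $b:\RR_+\to\RR_+$, and $\mathcal B$ is the set of policies. The age $\tau_t$ starts at $\tau$, grows at unit speed, and drops to $0$ just after each win, so that it is left-continuous. Auction $i$ is won when $W_i=\mathbf 1\{b(\tau_{T_i})>C_i\}$ equals $1$. The discounted gain before time $T$, the value of $b$ and the Bellman value are
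\[
G_T=\sum_{T_i<T}e^{-\gamma T_i}\big(k(\tau_{T_i})-C_i\big)W_i,\qquad
V_b(\tau)=\EE\, G_\infty,\qquad
V^\star(\tau)=\sup_{b\in\mathcal B}V_b(\tau).
\]
Write $V_0^\star=V^\star(0)$ and $M=\mu K/\gamma$. Since $\EE\sum_i e^{-\gamma T_i}=\mu/\gamma$, dominated convergence for the values and monotone convergence for the payments give
\[
V_b(\tau)=\lim_{T\to\infty}\EE\, G_T\in[-\infty,M].
\]
Bidding $0$ earns $0$, so $0\leq V^\star\leq M$.

The next lemma is a case of the standard compensation formula.

\begin{lemma}\label{lem:poisson}
For every policy and every Borel function $g\geq0$,
\[
\EE\sum_{i\geq1}g(T_i,\tau_{T_i})=\mu\,\EE\int_0^\infty g(t,\tau_t)\,\dd t.
\]
\end{lemma}

\section{Optimal bid}\label{sec:bid}

Lemma~\ref{lem:verif} compares a trial solution with the Bellman value, and Lemma~\ref{lem:exit} tells when the solution diverges. Theorem~\ref{th:algo} follows from the two. The corollaries play no part in its proof.

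\subsection{Differential equation}
With $x^+=\max(x,0)$, the profit of a truthful bid in a single auction is
\[
\pi(x)=\EE\,(x-C_1)^+=\int_0^{x^+}q(s)\,\dd s .
\]
The function $\pi$ is nonnegative, non-decreasing, $1$-Lipschitz, and zero on $(-\infty,0]$. For a guess $v\in\RR$, the \emph{trial solution} $Z^v$ of~\cite{HGC} is defined by
\begin{equation}\label{eq:ode}\tag{$\mathcal F_v$}
\dot Z(t)=\gamma Z(t)-\mu\,\pi\big(k(t)+v-Z(t)\big),\qquad Z(0)=v.
\end{equation}
As $k$ may jump, we read the equation in integral form. Its right-hand side is bounded and Borel in $t$ for fixed $Z$, and globally Lipschitz in $Z$, uniformly in $t$. By the Cauchy--Lipschitz theorem, each initial condition thus gives a unique solution for all later times, and this solution is locally Lipschitz. To the guess $v$ we attach the policy
\[
b^v=\big(k+v-Z^v\big)^+ .
\]

\begin{lemma}[Verification]\label{lem:verif}
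Let $v\in\RR$.
\begin{enumerate}
\item[(i)] If $Z^v$ is bounded below, then $V^\star\leq Z^v$.
\item[(ii)] If $Z^v$ is bounded above, then $Z^v\leq V_{b^v}\leq V^\star$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:exit}
If $Z^v$ ever exceeds $|v|+K$, it tends to $+\infty$. If it is ever negative, it tends to $-\infty$.
\end{lemma}

\subsection{Algorithm}
Algorithm~\ref{algo} is the bisection of~\cite{HGC}. The test is incomplete in the pseudocode printed there, so we take it from the accompanying proof. That proof also requires the initial interval to contain $V^\star_0$; the interval $[0,M]$ always does.

\begin{algorithm}
\caption{Bisection for $V_0^\star$}\label{algo}
\begin{algorithmic}[1]
\Require $(\ell,h,N)$
\For{$n=1,\dots,N$}
\State $c\gets(\ell+h)/2$ and $y^{(n)}\gets Z^c$
\If{$Z^c(t)\to+\infty$ as $t\to\infty$}
\State $h\gets c$
\Else
\State $\ell\gets c$
\EndIf
\EndFor
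\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm]\label{th:algo}
In the model of Section~\ref{sec:model}, start Algorithm~\ref{algo} from an interval $[\ell_0,h_0]$ containing $V_0^\star$. Then, at every iteration $n$,
\[
\big|V_0^\star-y^{(n)}(0)\big|\leq (h_0-\ell_0)\,2^{-n}.
\]
\end{theorem}

\subsection{Bellman value and optimal policy}
The next statement contains Lemmas~3 and~5 of~\cite{HGC} and the optimal bid of their Lemma~2.

\begin{corollary}\label{cor:bellman}
The solution $Z^v$ tends to $+\infty$ if $v>V_0^\star$, and to $-\infty$ if $v<V_0^\star$. If $v=V_0^\star$, then $Z^v=V^\star$, and the policy $(k+V_0^\star-V^\star)^+$ is optimal from every age. If moreover $k$ is non-decreasing, then $Z^v$ has a finite limit exactly when $v=V_0^\star$.
\end{corollary}

\subsection{Finite horizon}
A computation sees only a bounded part of $Z^c$. The sign at its last point is enough for an approximate answer.

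\begin{corollary}\label{cor:finite}
Fix $T>0$, and run Algorithm~\ref{algo} from $[0,M]$ with the test replaced by $Z^c(T)\geq0$. After $N$ iterations,
\[
\ell\leq V_{b^\ell}(0)\leq V_0^\star\leq \ell+M\big(2^{-N}+e^{-\gamma T}\big).
\]
\end{corollary}

\section{Conclusion}
The bisection works because each trial solution certifies its own guess as an upper or a lower bound on the optimal payoff, and each lower bound comes with a policy that earns at least as much. As in~\cite{HGC}, the trial solutions are taken to be exact. Accounting for the error of a numerical integrator is left aside.

\appendix
\bigskip
\begin{center}\Large\textbf{Appendix}\end{center}

\section*{Proof of Section~\ref{sec:model}}

\subsection*{Lemma~\ref{lem:poisson}}
\begin{proof}
If $S$ is exponential with rate $\mu$, its density is $\mu\Pr(S\geq s)$, so $\EE f(S)=\mu\,\EE\int_0^S f(s)\,\dd s$ for Borel $f\geq0$. Set $T_0=0$. Given the first $i-1$ auctions, $T_i-T_{i-1}$ is such a variable, and the age up to $T_i$ is a known function of time. Hence $\EE\, g(T_i,\tau_{T_i})=\mu\,\EE\int_{T_{i-1}}^{T_i}g(t,\tau_t)\,\dd t$. Sum over $i$.
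\end{proof}

\section*{Proof of Section~\ref{sec:bid}}

\subsection*{Lemma~\ref{lem:verif}}
\begin{proof}
Write $Z=Z^v$ and $u=k+v-Z$. Run any policy $b$ from age $\tau$, and follow the quantity $G_t+e^{-\gamma t}Z(\tau_t)$. Between auctions, by~\eqref{eq:ode}, it decreases at rate $\mu e^{-\gamma t}\pi(u(\tau_t))$. A win at $T_i$ earns $k(\tau_{T_i})-C_i$ and replaces $Z(\tau_{T_i})$ by $Z(0)=v$. So, for finite $T$,
\begin{multline*}
G_T+e^{-\gamma T}Z(\tau_T)-Z(\tau)\\
=\sum_{T_i<T}e^{-\gamma T_i}\big(u(\tau_{T_i})-C_i\big)W_i
-\mu\int_0^Te^{-\gamma t}\pi\big(u(\tau_t)\big)\,\dd t .
\end{multline*}
All ages here lie in $[0,\tau+T]$, where $Z$ and $u$ are bounded.

We have $(u(\tau_{T_i})-C_i)W_i\leq(u(\tau_{T_i})-C_i)^+$, with equality for the policy $b^v=u^+$ because $C_i\geq0$. Since $C_i$ is independent of $(T_i,\tau_{T_i})$, this upper bound has conditional mean $\pi(u(\tau_{T_i}))$. By Lemma~\ref{lem:poisson}, the right-hand side above therefore has mean at most $0$, and exactly $0$ for $b^v$. That is,
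\begin{equation}\label{eq:key}
\EE\, G_T+e^{-\gamma T}\,\EE\, Z(\tau_T)\leq Z(\tau),\qquad\text{with equality for }b=b^v .
\end{equation}
If $Z\geq-L$ for a constant $L$, then $\EE\, G_T\leq Z(\tau)+Le^{-\gamma T}$ for every $b$. If $Z\leq L$, then $\EE\, G_T\geq Z(\tau)-Le^{-\gamma T}$ for $b^v$. Letting $T\to\infty$ gives (i) and (ii).
\end{proof}

\subsection*{Lemma~\ref{lem:exit}}
\begin{proof}
If $Z^v(s)>|v|+K$, the argument of $\pi$ is negative along $t\mapsto Z^v(s)e^{\gamma(t-s)}$ for $t\geq s$. This function then solves the equation, and equals $Z^v$ on $[s,\infty)$ by uniqueness. For the second claim, $e^{-\gamma t}Z^v(t)$ is non-increasing because $\pi\geq0$.
\end{proof}

\subsection*{Theorem~\ref{th:algo}}
\begin{proof}
If $Z^c\to+\infty$, then $Z^c$ is bounded below, so $V_0^\star\leq c$ by Lemma~\ref{lem:verif}(i). Otherwise $Z^c$ is bounded above by Lemma~\ref{lem:exit}, so $c\leq V_0^\star$ by Lemma~\ref{lem:verif}(ii). Each iteration thus halves $[\ell,h]$ and keeps $V_0^\star$ in it. After iteration $n$, the interval has length $(h_0-\ell_0)2^{-n}$, and $y^{(n)}(0)$ is one of its endpoints.
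\end{proof}

The main theorem is now proved. The remaining arguments concern the two complements.

\subsection*{Corollary~\ref{cor:bellman}}
\begin{proof}
By Lemma~\ref{lem:verif}, $Z^v$ is unbounded above if $v>V_0^\star$, and unbounded below if $v<V_0^\star$. Lemma~\ref{lem:exit} gives the two infinite limits.

Let $v=V_0^\star$. For each $s$, the map $w\mapsto Z^w(s)$ is continuous by Gr\"onwall's inequality, since $\pi$ is Lipschitz. If $Z^v(s)<0$, then $Z^w(s)<0$ for some $w>v$. If $Z^v(s)>|v|+K$, then $Z^w(s)>|w|+K$ for some $w<v$. In either case Lemma~\ref{lem:exit} contradicts the limit just found for $Z^w$. So $Z^v$ is bounded, and Lemma~\ref{lem:verif} gives $V^\star\leq Z^v\leq V_{b^v}\leq V^\star$.

Suppose in addition that $k$ is non-decreasing. Fix $\delta>0$ and set $D(t)=Z^v(t)-Z^v(t+\delta)$. Where $D(t)>0$, the argument of $\pi$ in~\eqref{eq:ode} is smaller at $t$ than at $t+\delta$, so $\dot D\geq\gamma D$ almost everywhere on that set. Once positive, $D$ would thus grow exponentially, whereas it is bounded. Hence $D\leq0$. So $Z^v$ is non-decreasing and bounded, and it converges.
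\end{proof}

\subsection*{Corollary~\ref{cor:finite}}
\begin{proof}
Recall that $e^{-\gamma t}Z^c(t)$ is non-increasing for every $c$. Either $\ell=0$ or $Z^\ell(T)<0$. In both cases $Z^\ell\leq0$ on $[T,\infty)$, and Lemma~\ref{lem:verif}(ii) gives the first two inequalities.

As $h-\ell=M2^{-N}$, it remains to show that $V_0^\star\leq h+Me^{-\gamma T}$. This is clear if $h=M$. Otherwise $Z^h(T)\geq0$, so $Z^h\geq0$ on $[0,T]$. From age $0$ we have $\tau_T\leq T$, and~\eqref{eq:key} gives $\EE\, G_T\leq h$ for every policy. By Lemma~\ref{lem:poisson}, the auctions from time $T$ on add at most $Me^{-\gamma T}$ in expectation.
\end{proof}

\end{document}
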